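# Indefinite causal order from causal loops with entangled noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Markov quantum causal models assume an acyclic graph and independent noise. Dropping the first assumption alone adds nothing, because a loop of independent signalling channels is paradoxical. Here it is shown that dropping both yields the whole process matrix formalism. Every process matrix, up to arbitrarily little white noise, is produced by a paradox-free network of ordinary channels with entangled noise, in which no laboratory is its own parent. For two laboratories, the network is one channel in each direction. Each laboratory is traversed by an extra system, and the network remains consistent under arbitrary interventions on it. A two-qubit process that conceals a Popescu–Rohrlich box shows that the extra systems are necessary. For two laboratories, the processes obtainable with classical noise are also characterised: they include violations of causal inequalities, but not all processes.

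## I. Introduction

### A. Why loops

A causal model explains correlations by separate mechanisms, each of which produces an effect from its causes. In the quantum models of Costa and Shrapnel [1], the mechanisms are channels that connect laboratories along a directed acyclic graph. Their noise is independent, so the process matrix is a tensor product of channels.

The process matrix formalism [2] contains much more, including processes that violate causal inequalities. These are often pictured as causal loops that happen to be free of paradoxes. Ref. [1] leaves open whether indefinite and cyclic causal structures are really different notions.

The known answers are of two kinds. Cyclic models with commuting mechanisms [3–5] explain all unitary processes, but general process matrices lie outside their scope. In particular, there is no faithful cyclic model on two nodes, and no causally nonseparable process on two laboratories has a unitary extension [3]. Alternatively, any process can be written as a closed time-like curve or a cyclic network [6–8]. The general construction, however, takes the entire process as a single mechanism. Every laboratory is then its own parent, and the process is not resolved into influences between laboratories.

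The tensor product form of Ref. [1] suggests a different question. Suppose the laboratories are connected to one another by separate channels, but the graph may be cyclic and the noise may be correlated. Which processes can be explained?

### B. This work

The answer is that all of them can, up to arbitrarily little white noise. Processes of full rank are explained exactly. The explanation needs a *carrier* for each laboratory: an extra system that passes through it and is left alone in the experiment being explained. The model must remain consistent when laboratories do interfere with their carriers, and this is the main difficulty.

For two laboratories, the result completes the following hierarchy.

| Noise | Processes explained, with carriers and up to closure |
|---|---|
| Independent | The causally ordered ones |
| Classically correlated | Those in the convex set of Theorem 6 |
| Entangled | All |

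Several ingredients are borrowed. Baumeler, Feix and Wolf described a classical three-party process as a mixture of two loops [9]. The gap between no-signalling and localisable channels is due to Beckman *et al.* [10]. Carriers are protected here by quantum authentication with unitary designs [11–13], and the use of teleportation to postpone the choice of a system's destination follows summoning protocols [14]. The new step is to use authentication to make a causal loop consistent, together with a construction that handles every pattern of interference and cancels the authentication error exactly.

Sec. II recalls the formalism. Sec. III defines loop models, works through examples and states the main theorem, which is proved in Sec. IV. Classical noise is the subject of Sec. V, and interventions on the noise are considered in Sec. VI.

## II. Markov quantum causal models

### A. Processes

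Consider laboratories $L_1,\dots,L_n$, $n\ge2$, with inputs $I_j$ and outputs $O_j$. All systems are finite dimensional. The products of all inputs and all outputs are denoted $I$ and $O$, and a subscript $-j$ omits the $j$-th factor. The completely depolarising channel on a system $X$ is $\mathcal D_X$, with the convention $\mathcal D^0=\mathrm{id}$, $\mathcal D^1=\mathcal D$.

A process matrix is the Choi matrix of a channel $\mathcal W:O\to I$. In terms of this channel, the generalised Born rule for completely positive maps $M_j:I_j\to O_j$ reads

$$P(M_1,\dots,M_n)=\mathrm{Tr}\big[\mathcal W\circ(M_1\otimes\dots\otimes M_n)\big],\tag{1}$$

where $\mathrm{Tr}\,\Phi=\sum_{kl}\langle k|\Phi(|k\rangle\langle l|)|l\rangle$. A channel $\mathcal W$ is a **process** if (1) equals 1 whenever all the $M_j$ are channels. The same then holds for all trace-preserving linear maps, since these are affine combinations of channels.

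Two standard consequences [2] will be used. Adding a map $X\mapsto\mathrm{tr}(EX)\beta$, with $\beta$ traceless, to a channel gives a trace-preserving map. Doing this in one laboratory, while the others prepare fixed states, shows that

$$\text{the marginal of }\mathcal W\text{ on }I_j\text{ does not depend on }O_j.\tag{2}$$

For two laboratories $A$ and $B$, doing it in both gives

$$\mathcal W\circ\big[(\mathrm{id}-\mathcal D_{O_A})\otimes(\mathrm{id}-\mathcal D_{O_B})\big]=0.\tag{3}$$

White noise is the process $\mathcal W^\circ(X)=\mathrm{tr}(X)\,\mathbb 1/d_I$. For $0<\delta\le1$, write

$$\mathcal W^\delta=(1-\delta)\mathcal W+\delta\,\mathcal W^\circ .$$

Every process with a full-rank process matrix is of this form.

### B. Independent noise

In Ref. [1], each output factorises into source spaces $S_e$, one for each outgoing edge $e$. The Markov condition is $\mathcal W=\bigotimes_k\mathcal T_k$, where $\mathcal T_k$ is a channel from the edges entering $L_k$ to $I_k$. This condition makes sense on any directed graph, but cycles are useless. The following is a version of known cycle-breaking results [3–5].

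**Proposition 1.** *If $\bigotimes_k\mathcal T_k$ is a process, the edges on which the mechanisms depend form an acyclic graph.*

*Proof.* Suppose such edges form a cycle. Each edge enters only one mechanism. The states of all other edges can therefore be fixed so that every mechanism on the cycle still depends on its incoming cycle edge. For each of these mechanisms, choose two input states and a binary measurement that responds differently to them. This defines a $2\times2$ stochastic matrix with determinant $g_k\neq0$. Let each laboratory on the cycle measure, and send onward the state labelled by its outcome. The total probability is the trace of the product of these matrices, which is $1+\prod_kg_k\ne1$. ∎

## III. Loops with correlated noise

### A. Loop models

Correlated noise can be represented by a latent common cause. A latent node is also placed at each output, to distribute it among the edges.

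**Definition 1 (Loop model).** A **loop network** is a channel $O\to I$ composed of

1. a *source*, which prepares a state $\Omega$ on noise systems $E_1,\dots,E_n,E'_1,\dots,E'_n$;
2. for each $j$, a *splitter*, which is a channel $O_jE_j\to\bigotimes_{k\ne j}S_{jk}$;
3. for each $k$, a *merger*, which is a channel $E'_k\otimes\bigotimes_{j\ne k}S_{jk}\to I_k$.

The noise is *classical* if $\Omega$ is diagonal in a product basis. A **loop model** is a loop network that is a process.

There is no edge $S_{jj}$. Every path from a laboratory back to itself thus passes through another laboratory. Loop networks form a convex set, because the source can distribute a random label.

For two laboratories, each splitter has a single outgoing edge and can be absorbed into a merger. A loop network is then just two channels:

$$\mathcal N(X)=(\mathcal T\otimes\mathcal S)(X\otimes\Omega^{EE'}),\qquad \mathcal T:O_AE\to I_B,\quad\mathcal S:O_BE'\to I_A.\tag{4}$$

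With classical noise, this becomes $\sum_\lambda p_\lambda\,\mathcal T_\lambda\otimes\mathcal S_\lambda$. It is the mixture of causal structures considered in Ref. [1], with cyclic graphs allowed.

### B. Examples

In these examples, all inputs and outputs are qubits. The process measures the outputs of $A$ and $B$ in the $Z$ basis, with results $a,b=\pm1$, and prepares a state on $I_AI_B$.

#### 1. A coin toss between two loops

The process $\mathcal W_{\rm OCB}$ of Ref. [2], which violates a causal inequality, prepares

$$\rho_{ab}=\tfrac14\Big[\mathbb 1+\tfrac1{\sqrt2}\big(a\,Z_B+b\,Z_AX_B\big)\Big].\tag{5}$$

This is the average, over a random sign $\lambda$, of

$$\tfrac12\big[\mathbb 1+\lambda b\,Z_A\big]\otimes\tfrac12\Big[\mathbb 1+\tfrac1{\sqrt2}(a\,Z_B+\lambda X_B)\Big].$$

For each $\lambda$, this is a product of a channel from $B$ to $A$ and a channel from $A$ to $B$. Each of the two loops is paradoxical, but their mixture is a loop model with one bit of classical noise.

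#### 2. A process that is not a loop

Let $\mathcal W_{\rm PR}$ prepare

$$|\psi_{ab}\rangle=\frac{|01\rangle+e^{i\theta_{ab}}|10\rangle}{\sqrt2},\qquad\theta_{ab}=b\Big(\frac\pi2-\frac{a\pi}4\Big).\tag{6}$$

Since $e^{i\theta_{ab}}=(a+ib)/\sqrt2$, the projector on this state is $\rho_0+a\alpha+b\beta$, where $\rho_0$ is a state and both partial traces of $\alpha$ and of $\beta$ vanish. For channels $M_A,M_B$, the term $a\alpha$ contributes $\mathrm{tr}[Z\,M_A(\mathrm{tr}_B\alpha)]=0$ to (1), and similarly for $b\beta$. Hence $\mathcal W_{\rm PR}$ is a process.

Suppose it had the form (4). Then $\mathcal T$ and $\mathcal S$ could be the two wings of a Bell experiment, in which the measurement on $I_B$ depends on $a$ and that on $I_A$ depends on $b$. For $R(\phi)=e^{i\phi}|1\rangle\langle0|+\text{h.c.}$,

$$\langle R(\phi_A)\otimes R(\phi_B)\rangle=\cos(\theta_{ab}-\phi_A+\phi_B).$$

Take $\phi_A=b\pi/4$, with $\phi_B=0$ for $a=1$ and $\phi_B=-\pi/2$ for $a=-1$. The correlation is $-1$ for $a=b=-1$ and $+1$ otherwise. This is a Popescu–Rohrlich box [15], with CHSH value 4, in contradiction with Tsirelson's bound $2\sqrt2$ [16]. The contradiction persists for $\mathcal W^\delta_{\rm PR}$ whenever $\delta<1-1/\sqrt2$.

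Non-localisable phase boxes of this type are known [17]. What matters here is that this one is a valid process.

#### 3. One more bit

The obstruction disappears if a bit passes through $A$. Let the source distribute the state $(|01\rangle+|10\rangle)/\sqrt2$ and a random sign $k$. The mechanism $\mathcal S$ uses its qubit to add $b\pi/2$ to the relative phase, and sends the sign $c=bk$ into $A$. The mechanism $\mathcal T$ receives $a$ and a sign $c'$ from $A$, and uses its qubit to add $-ac'k\pi/4$.

The total phase is $\theta_{a'b}$, with $a'=acc'$, and $c$ is uniformly random and independent of $b$. Any operation in the enlarged laboratory is therefore equivalent to an operation in the original one, so the network is a process. If the bit is left alone, then $c'=c$ and $\mathcal W_{\rm PR}$ is recovered.

### C. Carriers

Enlarge each laboratory to have input $I_jC_j$ and output $O_jC_j$, where $C_j$ is its carrier.

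**Definition 2 (Explanation).** A loop model $\mathcal N$ on the enlarged laboratories **explains** $\mathcal W$ if, for all $M_1,\dots,M_n$,

$$\mathrm{Tr}\Big[\mathcal N\circ\bigotimes_j(M_j\otimes\mathrm{id}_{C_j})\Big]=\mathrm{Tr}\Big[\mathcal W\circ\bigotimes_jM_j\Big].$$

Each laboratory still receives a system once and sends one once. Since $\mathcal N$ is a process, it gives normalised probabilities for all joint operations on $I_jC_j$, with no post-selection.

In this sense, Markov chains explain every causally ordered process, because the memory of a quantum comb [18] can be stored in the carriers. By Proposition 1, the Markov models of Sec. II B explain nothing else. Correlated noise removes the restriction.

**Theorem 2.** *For every process $\mathcal W$ and every $0<\delta\le1$, the process $\mathcal W^\delta$ is explained by a loop model. The carriers can be chosen of dimension at most $c/\delta$, where $c$ depends only on $n$ and on the dimensions of the original laboratories.*

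Thus every full-rank process is explained exactly. Moreover, the supremum of any causal inequality over loop models equals its supremum over all process matrices.

## IV. Consistency under interventions

It is easy to reproduce $\mathcal W$ by passing all the data through the carriers, but a laboratory could then use its carrier to create a paradox. The remedy is to make interference with a carrier detectable, and to treat it as a legitimate operation of the original laboratory, namely sending out a maximally mixed state.

### A. Profiles

For a loop network $\mathcal N$ with carriers and a string $s\in\{0,1\}^n$, define a linear map $\mathcal N_s:O\to I$ by

$$\mathrm{Tr}\Big[\mathcal N_s\circ\bigotimes_jM_j\Big]=\mathrm{Tr}\Big[\mathcal N\circ\bigotimes_j\big(M_j\otimes\mathcal D_{C_j}^{s_j}\big)\Big].$$

The family $\mathbf N=(\mathcal N_s)_s$ is the **profile** of $\mathcal N$. It records what happens when each carrier is either left alone or depolarised. Profiles lie in a finite-dimensional space that does not depend on the carriers, with norm $\|\mathbf N\|=\max_s\|\mathcal N_s\|_\diamond$.

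Profiles can be mixed. Give each laboratory the carriers of two networks, and let the source choose which network to run. The unused carriers are prepared maximally mixed and then discarded, so they do not affect the profile.

Call a family $(\mathcal V_s)_s$ **consistent** if

$$\sum_s\mathrm{Tr}\Big[\mathcal V_s\circ\bigotimes_jM_j^{s_j}\Big]=1\tag{7}$$

for all linear maps $M_j^0,M_j^1:I_j\to O_j$ such that each $M_j^0+M_j^1$ preserves the trace.

**Lemma 3.** *If a loop network $\mathcal N$ has a consistent profile, then $\mathcal N_{0\dots0}$ is explained by a loop model with the same carriers. If $\mathcal N$ has classical noise, so does the model.*

*Proof.* For each $j$ independently, the source draws a unitary $U_j$ on $C_j$ from a unitary 2-design. This is a finite ensemble that reproduces the Haar average of $U\otimes U\otimes\bar U\otimes\bar U$, and exists by Carathéodory's theorem. Merger $j$ applies $U_j$ as its last action, and splitter $j$ applies $U_j^\dagger$ as its first.

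An operation $\Phi_j$ in the new network is equivalent to its twirl $\bar\Phi_j$ in the old one. By Schur's lemma, the linear maps on $C_j$ that commute with all unitary conjugations are spanned by $\mathrm{id}$ and $\mathcal D$. Hence

$$\bar\Phi_j=M_j^0\otimes\mathrm{id}_{C_j}+M_j^1\otimes\mathcal D_{C_j}.$$

If $\Phi_j$ is a channel, evaluation on $X\otimes\mathbb 1$ shows that $M_j^0+M_j^1$ preserves the trace. The total probability is then the left side of (7), so the new network is a process. Operations $M_j\otimes\mathrm{id}$ are unchanged by the twirl, so it explains $\mathcal N_{0\dots0}$. ∎

Every process $\mathcal W$ has an **ideal family** $\mathbf W$, given by

$$\mathcal W_s=\mathcal W\circ\bigotimes_j\mathcal D_{O_j}^{s_j}.$$

It is consistent. Indeed, the sum (7) is the Born rule (1) for the trace-preserving maps $M_j^0+\mathcal D_{O_j}\circ M_j^1$.

### B. Approaching the ideal family

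The mechanisms can communicate only through carriers, and any set of carriers may be lost. Even so, they can implement the ideal family approximately. The following lemma is proved in Appendix A.

**Lemma 4.** *For every process $\mathcal W$ and integer $t\ge1$, there is a loop network with carriers of dimension at most $c_1t$ whose profile $\mathbf N^t$ satisfies $\|\mathbf N^t-\mathbf W\|\le2n/t$. The constant $c_1$ depends only on the original laboratories.*

The error arises because a depolarised carrier occasionally passes the test for interference. It cannot be ignored, since an almost normalised network is not a process.

### C. Cancelling the error

Let $\mathbf W^\circ$ be the family with all entries $\mathcal W^\circ$. Let $\mathsf L$ be the real linear span of the differences $\mathbf N-\mathbf W^\circ$, over all loop networks with arbitrary carriers. The next lemma, proved in Appendix B, shows that white noise leaves room for a correction in every direction that is needed.

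**Lemma 5.** *There are constants $\varrho>0$ and $c_2$, depending only on the original laboratories, with the following property. If $\mathbf X\in\mathsf L$ and $\|\mathbf X\|\le\varrho$, then $\mathbf W^\circ+\mathbf X$ is the profile of a loop network with classical noise and carriers of dimension at most $c_2$.*

*Proof of Theorem 2.* The space $\mathsf L$ is finite dimensional and $\mathbf N^t\to\mathbf W$. Thus $\mathbf W-\mathbf W^\circ\in\mathsf L$, and so $\mathbf W-\mathbf N^t\in\mathsf L$. Set

$$t=\Big\lceil\frac{2n}{\varrho\delta}\Big\rceil,\qquad\mathbf X=\frac{1-\delta}{\delta}\,(\mathbf W-\mathbf N^t).$$

Then $\|\mathbf X\|\le\varrho$. Mixing the networks of Lemmas 4 and 5 gives a loop network with profile

$$(1-\delta)\mathbf N^t+\delta(\mathbf W^\circ+\mathbf X)=(1-\delta)\mathbf W+\delta\,\mathbf W^\circ.\tag{8}$$

This is exactly the ideal family of $\mathcal W^\delta$, so Lemma 3 applies. The carriers have dimension at most $c_1c_2t$. ∎

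## V. Classical limit

The first example shows that classical noise can already violate a causal inequality. For two laboratories, its power can be determined completely.

Call a process $\mathcal A$ *$A$-first* if it does not depend on $O_B$. By (2), its marginal on $I_A$ is then a fixed state $\tau_{\mathcal A}$. Define $B$-first processes $\mathcal B$ and their states $\tau_{\mathcal B}$ on $I_B$ in the same way. Identifying states with constant channels, let

$$\mathsf C=\mathrm{conv}\big\{\mathcal A+\mathcal B-\tau_{\mathcal A}\otimes\tau_{\mathcal B}\big\}.\tag{9}$$

This set is compact and involves only the original dimensions. Its elements need not be completely positive. It contains every causally separable process, as is seen by taking $\mathcal B$ or $\mathcal A$ to be the product state $\tau_{\mathcal A}\otimes\tau_{\mathcal B}$.

**Theorem 6.** *Every two-laboratory process explained by a loop model with classical noise lies in $\mathsf C$. Conversely, if a process $\mathcal W$ lies in $\mathsf C$, then $\mathcal W^\delta$ is explained by a loop model with classical noise for every $\delta>0$.*

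The proof is in Appendix C. It follows that entanglement is needed in Theorem 2.

**Corollary 7.** *Let $A$ and $B$ share $\mathcal W_{\rm OCB}$ and, in addition, a maximally entangled state $\Phi$ of local dimension $d\ge3$. The joint process is not a limit of processes explained with classical noise.*

*Proof.* Otherwise it lies in $\mathsf C$, so that

$$\rho_{ab}\otimes\Phi+\sigma=\xi_a+\zeta_b\tag{10}$$

for some states $\xi_a,\zeta_b$ and a separable state $\sigma$. By (5), $\xi_+-\xi_-=\frac{\sqrt2}4Z_B\otimes\Phi$. Since $\pm Z_B\otimes\Phi\le\mathbb 1\otimes\Phi$,

$$\mathrm{tr}[\Phi(\xi_++\xi_-)]\ge\mathrm{tr}[(Z_B\otimes\Phi)(\xi_+-\xi_-)]=\sqrt2 .$$

The same bound holds for $\zeta$, using $Z_AX_B$. Averaging (10) over $a,b$ gives $\mathrm{tr}(\Phi\sigma)\ge\sqrt2-1>1/3$. But a separable state has overlap at most $1/d$ with $\Phi$. ∎

Each of the two resources can be explained with classical noise on its own. The entangled state, for instance, can be prepared by one mechanism and shared through a carrier. It is their combination that requires entangled noise.

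## VI. Beyond fixed noise

The latent nodes of a loop model perform fixed operations. In this respect they differ from the latent laboratories of Ref. [1], which are open to intervention in principle.

For two laboratories, this difference is unavoidable. Suppose the mechanisms in (4) give a process for every noise state in some non-empty open set. Condition (3) is linear in $\Omega$, so it holds for all $\Omega$. Therefore

$$\big[\mathcal T\circ((\mathrm{id}-\mathcal D_{O_A})\otimes\mathrm{id}_E)\big]\otimes\big[\mathcal S\circ((\mathrm{id}-\mathcal D_{O_B})\otimes\mathrm{id}_{E'})\big]=0 .$$

One factor must vanish, and the process is causally ordered. This is essentially the two-node argument of Ref. [3]. Any explanation of indefinite order by two channels thus needs a fine-tuned noise state. Theorem 2 shows that a suitable state can be fixed once, independently of everything the laboratories do.

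## VII. Conclusions

Once noise may be entangled and laboratories may have carriers, indefinite causal structures are cyclic ones, up to arbitrarily little white noise. Each process is resolved into ordinary channels between distinct laboratories. Without carriers the two notions differ, since the two directions of signalling in a process can be more strongly correlated than any shared quantum state allows.

Two questions are not settled here. The first is whether $\delta$ can be set to zero for every process of deficient rank. The second is whether, for three or more laboratories, the latent splitters can be replaced by a plain factorisation of the outputs, as they can for two.

## Appendix A: Proof of Lemma 4

The following consequence of the uniqueness of Stinespring dilations is needed [19]. Let $\mathcal V:PQ\to JK$ be a channel whose marginal on $J$ does not depend on $Q$. Let $V:P\to JF$ be any Stinespring isometry of that marginal. Then $\mathcal V$ equals $V$ followed by a channel $FQ\to K$.

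By (2), this can be applied in two ways for each $h$.

**(a)** $\mathcal W$ is an isometry $V_h:O_{-h}\to I_hF_h$ followed by a channel $\mathcal R_h:F_hO_h\to I_{-h}$.

**(b)** Let $\Psi$, on $I_1\cdots I_nF$, purify $\mathcal W(\mathbb 1/d_O)$. The channel $O_h\to I$ obtained by making $O_{-h}$ maximally mixed has the same marginal on $I_h$ as $\Psi$. It is therefore the preparation of $\Psi$ followed by a channel $\mathcal R'_h:I_{-h}FO_h\to I_{-h}$.

**The source.** Each factor of $\Psi$ is assigned a route. The route of $I_k$ visits the splitters $j\neq k$ in increasing order and ends at merger $k$. The route of $F$ visits all splitters in increasing order and ends at a merger that ignores it. The first station on each route receives the corresponding factor of $\Psi$, and consecutive stations share a maximally entangled pair of the same dimension.

A splitter thus holds an incoming and an outgoing system for each route through it. A Bell measurement on the two moves the factor to the next station, up to a Weyl operator determined by the outcome.

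**The mechanisms.** Each carrier consists of a $t$-dimensional *tag*, a *header* and a *payload*. Each merger prepares its tag in the state $|0\rangle$. For a string $r\in\{0,1\}^n$, write $H=\{j:r_j=0\}$. The mechanisms act as follows.

1. Splitter $j$ measures its tag. It sets $r_j=0$ if the result is $0$, and $r_j=1$ otherwise. If $r_j=1$, it performs all its Bell measurements. It sends $r_j$ and any outcomes to every merger $k\ne j$.
2. Merger $k$ keeps a copy of these classical data and writes them in its header.
3. If $r_j=0$, splitter $j$ reads its header to complete the string $r$, and sends $r$ to every merger $k\neq j$. If also $j\ne\min H$, it sends $O_j$ to merger $\min H$.
4. If merger $k$ received $r_j=1$ for all $j\ne k$, it corrects the Weyl operator at the end of the route of $I_k$ and outputs that system. Otherwise, it adopts the string $r$ sent by the first splitter $j\neq k$ with $r_j=0$. If then $k=\min H$, it applies $V_k$ to the systems $O_j$ it received, using maximally mixed states for $j\notin H$. It outputs $I_k$ and places $F_k$ in its payload.
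5. Splitter $j$ acts only if $r_j=0$ and $j=\min H$. If $|H|\ge2$, it applies $\mathcal R_j$ to its payload and $O_j$. If $H=\{j\}$, it uses the header to correct the Weyl operators on its incoming route systems, and applies $\mathcal R'_j$ to these and $O_j$. In both cases it sends each resulting $I_k$ to merger $k$.
6. If merger $k$ has not yet produced $I_k$, it outputs the system received in step 5 from splitter $\min H$.

Each mechanism evaluates $H$ on its own copy of $r$. Message registers that are not assigned are filled with fixed states, and unused systems are discarded. The mechanisms are therefore channels even when their copies of $r$ disagree. No splitter sends anything to its own merger, so this is a loop network. Only the tag has a dimension that is not bounded in terms of the original laboratories.

**The profile.** Both $\mathrm{id}$ and $\mathcal D$ factorise over tag, header and payload. Tags are prepared before step 1. Headers are written in step 2 and read from step 3 on. Payloads are written in step 4 and read in step 5. Closing the carriers thus gives an ordinary acyclic circuit, and each $\mathcal N_s$ is a channel.

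If $s_j=0$, then $r_j=0$. If $s_j=1$, then $r_j=1$ with probability $1-1/t$, independently of everything else. Hence $r=s$ with probability at least $1-n/t$. In that event, the splitters outside $H$ make no further use of their carriers and discard $O_j$. Those in $H$ receive intact carriers, so all copies of $r$ are correct. There are three cases.

- If $H$ is empty, every $I_k$ is teleported to merger $k$. The output is $\mathcal W(\mathbb 1/d_O)$, as prescribed by $\mathcal W_s$.
- If $H=\{h\}$, the route of $I_h$ avoids splitter $h$, so merger $h$ outputs the factor $I_h$ of $\Psi$. Every other factor stops at splitter $h$, and the Bell measurements further along its route act on other systems. The outcomes needed for the corrections reach splitter $h$ in its header. By (b), the resulting channel is $\mathcal W_s$.
- If $|H|\ge2$, every merger hears from a splitter in $H$. With $h=\min H$, merger $h$ applies $V_h$ and splitter $h$ applies $\mathcal R_h$. By (a), the resulting channel is $\mathcal W_s$.

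Thus $\mathcal N_s$ is a mixture of channels that gives weight at least $1-n/t$ to $\mathcal W_s$, and $\|\mathcal N_s-\mathcal W_s\|_\diamond\le2n/t$. ∎

## Appendix B: Proof of Lemma 5

Fix a loop network $\mathcal N$, and let $\mathcal N^\circ$ be white noise on the same enlarged laboratories. Its profile is $\mathbf W^\circ$. In a Hilbert–Schmidt basis, $\mathcal N-\mathcal N^\circ$ is a real linear combination of maps

$$\Sigma(X)=\mathrm{tr}\Big[X\bigotimes_{j\in T}\beta_j\Big]\,\frac1{d}\bigotimes_{k\in S}\alpha_k .$$

Here $\alpha_k$ and $\beta_j$ are traceless Hermitian operators of norm at most 1 on the enlarged inputs and outputs, identities are omitted, and $d$ is the total input dimension.

Trace preservation implies $S\ne\varnothing$. As there is no edge from splitter $k$ to merger $k$, terms with $S=\{k\}$ have $k\notin T$. In every term, each $j\in T$ can therefore be assigned some $\kappa(j)\in S\setminus\{j\}$.

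Both $\mathcal N^\circ+\Sigma$ and $\mathcal N^\circ-\Sigma$ are loop networks with classical noise. To construct them, let splitter $j\in T$ measure $\{(\mathbb 1\pm\beta_j)/2\}$ and send the resulting sign $m_j$ to merger $\kappa(j)$. Let the source distribute signs $\lambda_k$, $k\in S$, uniformly subject to $\prod_k\lambda_k=\pm1$. Merger $k\in S$ prepares the state proportional to

$$\mathbb 1+\lambda_k\Big(\prod_{j:\kappa(j)=k}m_j\Big)\alpha_k ,$$

and the other mergers prepare maximally mixed states. The product of the $\lambda_k$ over any non-empty proper subset of $S$ averages to zero. The average state is thus $\big(\mathbb 1\pm\prod_jm_j\bigotimes_k\alpha_k\big)/d$, and averaging over the $m_j$ gives $\mathcal N^\circ\pm\Sigma$.

By convexity, $\mathcal N^\circ\pm\eta(\mathcal N-\mathcal N^\circ)$ are loop networks with classical noise for some $\eta>0$. Their profiles are $\mathbf W^\circ\pm\eta(\mathbf N-\mathbf W^\circ)$.

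Now choose finitely many networks whose differences $\mathbf N-\mathbf W^\circ$ span $\mathsf L$, and apply this construction to each. The convex hull of the resulting profiles contains a ball of some radius $\varrho>0$ about $\mathbf W^\circ$ in $\mathbf W^\circ+\mathsf L$. All profiles in this hull are realised with the tensor product of the finitely many carriers involved. ∎

## Appendix C: Proof of Theorem 6

**Necessity.** Let $\mathcal N=\sum_\lambda p_\lambda\,\mathcal T_\lambda\otimes\mathcal S_\lambda$ be a loop model with carriers. Write $\bar{\mathcal T}_\lambda=\mathcal T_\lambda\circ\mathcal D$ and $\bar{\mathcal S}_\lambda=\mathcal S_\lambda\circ\mathcal D$, which are constant channels. Condition (3), for the enlarged laboratories, gives

$$\mathcal N=\sum_\lambda p_\lambda\big[\mathcal T_\lambda\otimes\bar{\mathcal S}_\lambda+\bar{\mathcal T}_\lambda\otimes\mathcal S_\lambda-\bar{\mathcal T}_\lambda\otimes\bar{\mathcal S}_\lambda\big].$$

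Close both carriers with the identity. The first term prepares a state on $I_AC_A$ and then applies $\mathcal T_\lambda$ to $O_AC_A$, so it becomes an $A$-first process $\mathcal A_\lambda$. The second becomes a $B$-first process $\mathcal B_\lambda$, and the third becomes $\tau_{\mathcal A_\lambda}\otimes\tau_{\mathcal B_\lambda}$. The explained process is therefore in $\mathsf C$.

**Sufficiency.** Write $\mathcal W=\mathcal A+\mathcal B-\sigma$, where $\mathcal A$, $\mathcal B$ and $\sigma$ are the averages of $\mathcal A_\lambda$, $\mathcal B_\lambda$ and $\tau_{\mathcal A_\lambda}\otimes\tau_{\mathcal B_\lambda}$ over a finite distribution $p_\lambda$. Replace the ideal family by

$$\mathcal V_s=\sigma+(1-s_A)(\mathcal A-\sigma)+(1-s_B)(\mathcal B-\sigma).$$

Its entries are $\mathcal W,\mathcal A,\mathcal B,\sigma$ for $(s_A,s_B)=00,01,10,11$.

This family is consistent. With $M_j=M_j^0+M_j^1$, the sum (7) equals

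$$1+\mathrm{Tr}\big[(\mathcal A-\sigma)\circ(M_A^0\otimes M_B)\big]+\mathrm{Tr}\big[(\mathcal B-\sigma)\circ(M_A\otimes M_B^0)\big].$$

As $M_B$ preserves the trace, $\mathcal A$ and $\sigma$ both contribute $\mathrm{tr}\,M_A^0(\tau_{\mathcal A})$ to the second term, which therefore vanishes. The third vanishes in the same way.

To approach this family, modify the network of Appendix A. The routes are removed, and the source distributes only $\lambda$. In step 4, if merger $A$ received $r_B=1$, it prepares a purification of $\tau_{\mathcal A_\lambda}$, outputs $I_A$ and places the purifying system in its payload. In step 5, if $H=\{A\}$, splitter $A$ applies to the payload and $O_A$ the channel that completes $\mathcal A_\lambda$. This channel exists by the dilation result in Appendix A. The same changes are made with $A$ and $B$ exchanged. The case $H=\{A,B\}$ is unchanged and uses no noise.

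Conditioned on $r=s$, this network implements $\mathcal V_s$. Its profile thus converges to $\mathbf V$ as $t\to\infty$, and its noise is classical. The correction in (8) then gives the consistent profile $(1-\delta)\mathbf V+\delta\,\mathbf W^\circ$. Lemmas 5 and 3 add only classical noise, so $\mathcal W^\delta$ is explained by a loop model with classical noise. ∎
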